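\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kernel}{\mathcal{K}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Samplet matrix compression: A proof by Bessel's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we give a short proof of the theorem of Harbrecht and
Multerer on the samplet compression of kernel matrices. Instead of
estimating the discarded entries one by one, we bound whole blocks of
them by Bessel's inequality. The summation then only uses that disjoint
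clusters contain at most $N$ points in total, where $N$ is the size of
the data set. The resulting bound is explicit, sharper than the original
one, and free of assumptions on the distribution of the points. A brief
additional induction removes the factor $\sqrt{\log N}$ for every point
set and every cluster tree.
\end{abstract}

\maketitle

\section{Introduction}
Bases with vanishing moments are a classical means of turning dense
matrices into sparse ones, see for example \cite{BCR,DHS}. Starting from
the wavelets of Tausch and White \cite{TW}, Harbrecht and Multerer
\cite{HM} have built such bases on arbitrary sets of $N$ points and named
them \emph{samplets}. Their main result, \cite[Theorem 6.3]{HM}, concerns
the matrix of an asymptotically smooth kernel with respect to samplets
with $q+1$ vanishing moments. An entry is discarded if the distance
between the two supporting clusters is at least $\eta$ times the larger
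diameter. The theorem states that the error in the Frobenius norm is then
of order $\eta^{-2(q+1)}N\sqrt{\log N}$.

The proof in \cite{HM} follows the pattern of wavelet matrix compression.
A twofold Taylor expansion gives a decay estimate for a single entry in
terms of the $\ell^1$-norms of two samplets. These norms are estimated,
the samplets in each cluster are counted, and the matrix is split by
pairs of levels. What remains is a double sum over ratios of cluster
diameters, whose size depends on the geometry of the points. The later
treatments known to us also start from the entrywise estimate, compare
\cite{HM25,HMSS,Neu}. For quasi-uniform points, the logarithm has been
removed in the journal version of \cite{HMSS}. Recent statements of these
results are found in \cite[Theorem 3.2]{AKMW} and \cite[Section 4]{HR}.

We keep the Taylor expansion and dispense with all the other steps. The
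point is that a single expansion on a pair of distant clusters serves all
samplets below these clusters, on all levels at once. As the samplets are
orthonormal, the sum of the squares of all these entries is at most the
squared $\ell^2$-norm of one remainder. The whole proof consists of this
observation, which is Lemma~\ref{lem:block}, and the few lines following
Theorem~\ref{thm:main}.

The tools themselves are well known. Bessel's inequality on a subtree is
the standard route to the Carleson condition for the wavelet coefficients
of BMO functions, see \cite{Meyer}, and sums of squared samplet
coefficients over subtrees are used for adaptivity in
\cite[Section 3.3]{HM25}. Adding up errors over disjoint admissible
blocks is customary for hierarchical matrices, see \cite{Hack}. To remove
the logarithm, we split the larger of two clusters, as in the
well-separated pair decomposition \cite{CK}. We are not aware of an
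earlier proof of the compression theorem by these means.

Section~\ref{sec:samplets} fixes the notation, and
Section~\ref{sec:compression} contains the complete proof. In
Section~\ref{sec:further}, we remove the logarithm and count the
remaining entries. Section~\ref{sec:comparison} compares our constants
and conventions with those of \cite{HM}, where the factor $d$ is
misplaced. A short summary follows in Section~\ref{sec:conclusion}.

\section{Samplets}\label{sec:samplets}
\subsection{Cluster tree}
Let $X\subset\R^d$ consist of $N\ge2$ points.

\begin{definition}
A \emph{cluster tree} is a tree of nonempty subsets of $X$ with root $X$,
in which every cluster other than a leaf is the disjoint union of its two
or more sons. The \emph{level} $j_\nu$ of a cluster $\nu$ is the number
of its proper ancestors, and the \emph{depth} $J$ is the largest level.
By $B_\nu$, we denote the smallest axis-parallel box containing $\nu$.
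\end{definition}

Any two clusters are nested or disjoint. The \emph{balanced binary trees}
of \cite{HM} have $2^j$ clusters on each level $j\le J$, so that
$J\le\log_2N$. We write $\diam(\nu)$ and $\dist(\nu,\nu')$ for the
Euclidean diameter and distance of the bounding boxes. Measuring the
point sets themselves instead is treated in Section~\ref{sec:sets}.

\subsection{Samplet bases}
We identify a signed measure $\sigma$ on $X$ with its vector of weights
in the Euclidean space $\R^X$ and set
\[
(f,\sigma):=\sum_{\bs x\in X}f(\bs x)\sigma(\bs x),\qquad
(g,\sigma\otimes\sigma'):=\sum_{\bs x,\bs y\in X}
g(\bs x,\bs y)\sigma(\bs x)\sigma'(\bs y).
\]
Let $\mathcal P_q$ be the space of polynomials of total degree at most
$q$, and let $m_q$ be its dimension. Throughout, we abbreviate $n:=q+1$.

\begin{definition}\label{def:samplets}
A \emph{samplet basis} with $q+1$ vanishing moments is an orthonormal
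basis of $\R^X$ that is partitioned into possibly empty sets
$\Sigma^\nu$, one for each cluster, such that every
$\sigma\in\Sigma^\nu$ is supported in $\nu$ and, unless $\nu=X$,
satisfies $(p,\sigma)=0$ for all $p\in\mathcal P_q$. The basis elements
in the subtree of a cluster $\tau$ are collected in
\[
\Sigma(\tau):=\bigcup_{\nu\subseteq\tau}\Sigma^\nu .
\]
\end{definition}

\begin{remark}\label{rem:construction}
The bases of \cite{HM} are of this kind. There, a leaf receives its Dirac
measures, and any other cluster receives the measures passed on by its
sons. The cluster forms the matrix $\bs M$ of their $m_q$ moments,
factorizes $\bs M^\intercal=\bs Q\bs R$, and transforms the measures by
the orthogonal matrix $\bs Q$. This preserves orthonormality. Since
$\bs M\bs Q=\bs R^\intercal$, all new measures after the first $m_q$
annihilate $\mathcal P_q$. They form $\Sigma^\nu$, while the others are
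passed on to the father. The root keeps all of its measures.
\end{remark}

\section{Compression of kernel matrices}\label{sec:compression}
\subsection{Asymptotically smooth kernels}
Let $\Omega\supseteq B_X$ be convex. We consider a kernel
$\kernel\colon\Omega\times\Omega\to\R$ which is smooth for
$\bs x\ne\bs y$ and satisfies there
\begin{equation}\label{eq:smooth}
\big|\partial_{\bs x}^{\bs\alpha}\partial_{\bs y}^{\bs\beta}
\kernel(\bs x,\bs y)\big|
\le c_\kernel\frac{(|\bs\alpha|+|\bs\beta|)!}
{(r\|\bs x-\bs y\|_2)^{|\bs\alpha|+|\bs\beta|}}
\end{equation}
with constants $c_\kernel,r>0$. Only derivatives with
$|\bs\alpha|,|\bs\beta|\le n$ will be needed. For $\eta>0$, a pair of
clusters is called \emph{$\eta$-admissible} if
\begin{equation}\label{eq:cutoff}
\dist(\nu,\nu')\ge\eta\max\{\diam(\nu),\diam(\nu')\}.
\end{equation}
All error bounds will be expressed by the quantity
\[
\gamma_\eta:=c_\kernel\bigg(\frac{\eta r}{\sqrt d}\bigg)^{-2(q+1)}.
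\]

\begin{lemma}\label{lem:block}
If $(\tau,\tau')$ is $\eta$-admissible, then
\[
\sum_{\sigma\in\Sigma(\tau)}\sum_{\sigma'\in\Sigma(\tau')}
(\kernel,\sigma\otimes\sigma')^2\le\gamma_\eta^2\,|\tau|\,|\tau'|.
\]
\end{lemma}

\begin{proof}
A single point carries no samplet, so we may assume
$D:=\max\{\diam(\tau),\diam(\tau')\}>0$. The two bounding boxes are then
disjoint, and neither cluster is the root. Let $T_{\bs x}$ and
$T_{\bs y}$ denote Taylor expansion of degree $q$ in $\bs x$ and in
$\bs y$ about the midpoints $\bs x_0$ of $B_\tau$ and $\bs y_0$ of
$B_{\tau'}$, and set
\[
R:=(I-T_{\bs x})(I-T_{\bs y})\kernel .
\]
In $\kernel-R=T_{\bs y}\kernel+T_{\bs x}(I-T_{\bs y})\kernel$, the first
term belongs to $\mathcal P_q$ as a function of $\bs y$ and the second as
a function of $\bs x$. Hence, both are annihilated by all the measures
$\sigma\otimes\sigma'$ in the sum. These measures are orthonormal in
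$\R^{\tau\times\tau'}$, so Bessel's inequality gives
\[
\sum_{\sigma,\sigma'}(\kernel,\sigma\otimes\sigma')^2
=\sum_{\sigma,\sigma'}(R,\sigma\otimes\sigma')^2
\le\sum_{\bs x\in\tau}\sum_{\bs y\in\tau'}R(\bs x,\bs y)^2 .
\]
Now fix $\bs x\in\tau$, $\bs y\in\tau'$ and put $\bs u:=\bs x-\bs x_0$,
$\bs v:=\bs y-\bs y_0$. Lagrange's form of the remainder, applied first
in $\bs x$ and then in $\bs y$, provides $\bs\xi\in B_\tau$ and
$\bs\zeta\in B_{\tau'}$ with
\[
R(\bs x,\bs y)=\frac1{(n!)^2}
\big[(\bs u\cdot\nabla_{\bs x})^n(\bs v\cdot\nabla_{\bs y})^n
\kernel\big](\bs\xi,\bs\zeta).
\]
We have $\|\bs u\|_1,\|\bs v\|_1\le\sqrt d\,D/2$ and
$\|\bs\xi-\bs\zeta\|_2\ge\eta D$. Thus, \eqref{eq:smooth} yields
\[
|R(\bs x,\bs y)|
\le c_\kernel\binom{2n}{n}
\frac{\|\bs u\|_1^n\|\bs v\|_1^n}{(r\eta D)^{2n}}
\le c_\kernel4^n\bigg(\frac{\sqrt d}{2r\eta}\bigg)^{2n}
=\gamma_\eta.\qedhere
\]
\end{proof}

\subsection{Matrix compression}
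The kernel matrix in samplet coordinates is
$\bs K^\Sigma:=[(\kernel,\sigma\otimes\sigma')]_{\sigma,\sigma'}$. We
\emph{discard} the entry of $\sigma\in\Sigma^\nu$ and
$\sigma'\in\Sigma^{\nu'}$, that is, we replace it by zero, whenever
$(\nu,\nu')$ is $\eta$-admissible. As in \cite{HM}, the resulting matrix
is denoted by $\bs K^\Sigma_\varepsilon$.

\begin{theorem}\label{thm:main}
For every point set, every cluster tree of depth $J$ and every $\eta>0$,
we have
\[
\big\|\bs K^\Sigma-\bs K^\Sigma_\varepsilon\big\|_F
\le c_\kernel\bigg(\frac{\eta r}{\sqrt d}\bigg)^{-2(q+1)}N\sqrt J .
\]
For a balanced binary tree, $\sqrt J$ may be replaced by
$\sqrt{\log_2N}$.
\end{theorem}

\begin{proof}
Fix a cluster $\nu$. Among the clusters that form an $\eta$-admissible
pair with $\nu$, let $\tau_1,\dots,\tau_k$ be those which are maximal
with respect to inclusion. They are pairwise disjoint, and every
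discarded entry with row in $\Sigma^\nu$ has its column in some
$\Sigma(\tau_i)$. By Lemma~\ref{lem:block}, the squares of these entries
sum to at most
\[
\gamma_\eta^2|\nu|\big(|\tau_1|+\dots+|\tau_k|\big)
\le\gamma_\eta^2|\nu|N .
\]
The root belongs to no admissible pair, and the clusters on each of the
levels $1,\dots,J$ are disjoint. Therefore,
\[
\big\|\bs K^\Sigma-\bs K^\Sigma_\varepsilon\big\|_F^2
\le\gamma_\eta^2N\sum_{\nu\ne X}|\nu|\le\gamma_\eta^2N^2J.\qedhere
\]
\end{proof}

\section{Further estimates}\label{sec:further}
\subsection{Removing the logarithm}
At the price of replacing $\eta$ by $\eta-1$, the same lemma gives a
bound which does not depend on the tree at all.

\begin{theorem}\label{thm:nolog}
For every point set, every cluster tree and every $\eta>1$, we have
\[
\big\|\bs K^\Sigma-\bs K^\Sigma_\varepsilon\big\|_F\le\gamma_{\eta-1}N .
\]
\end{theorem}

\begin{proof}
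For any two clusters $\tau,\tau'$, let $e(\tau,\tau')$ be the sum of the
squares of the discarded entries in $\Sigma(\tau)\times\Sigma(\tau')$. We
show
\[
e(\tau,\tau')\le\gamma_{\eta-1}^2|\tau|\,|\tau'|
\]
by induction on $|\tau|+|\tau'|$. The theorem is the case $\tau=\tau'=X$.
We may assume that the block contains a discarded entry and, since rows
and columns play the same role, that $\diam(\tau)\ge\diam(\tau')$.

Suppose first that some discarded entry of the block has its row in
$\Sigma^\tau$. Then $(\tau,\nu')$ is $\eta$-admissible for some
$\nu'\subseteq\tau'$, whence
\[
\dist(\tau,\tau')\ge\dist(\tau,\nu')-\diam(\tau')
\ge(\eta-1)\diam(\tau).
\]
So $(\tau,\tau')$ is $(\eta-1)$-admissible, and Lemma~\ref{lem:block}
gives the claim. Otherwise, all discarded entries of the block have their
rows in the subtrees of the sons $\tau_i$ of $\tau$. Then
$e(\tau,\tau')=\sum_ie(\tau_i,\tau')$, and the claim follows from the
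induction hypothesis and $\sum_i|\tau_i|=|\tau|$.
\end{proof}

For small $\eta$, the trivial bound $c_\kernel N$ is available, compare
\cite[Section 4]{HR}. Indeed, discarded entries belong to disjoint
clusters. They thus only involve values of $\kernel$ off the diagonal,
where $|\kernel|\le c_\kernel$, and Bessel's inequality applies. Using
this bound for $\eta<2$ and Theorem~\ref{thm:nolog} for $\eta\ge2$, we
obtain
\begin{equation}\label{eq:alleta}
\big\|\bs K^\Sigma-\bs K^\Sigma_\varepsilon\big\|_F
\le c_\kernel\bigg(\frac{C_0}{\eta}\bigg)^{2(q+1)}N
\quad\text{for all }\eta>0,\qquad
C_0:=2\max\bigg\{1,\frac{\sqrt d}{r}\bigg\}.
\end{equation}

\subsection{Uniformly distributed points}
Orthogonality also shortens the count of the remaining entries in
\cite[Corollary 6.4]{HM} and saves a factor $m_q$. The setting is as
follows. The set $\Omega$ is fixed, bounded and has interior points. The
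separation distance of $X$ and its fill distance in $\Omega$ are of order
$N^{-1/d}$. The tree is a balanced binary tree with
$\diam(\nu)\lesssim2^{-j_\nu/d}$ and $|\Sigma^\nu|\lesssim m_q$.

\begin{corollary}
In this setting, $\bs K^\Sigma_\varepsilon$ has
$\mathcal O\big((\eta+2)^dm_qN\log N\big)$ nonzero entries. If $\kernel$
does not vanish identically off the diagonal, then, for sufficiently
large $N$,
\[
\frac{\|\bs K^\Sigma-\bs K^\Sigma_\varepsilon\|_F}{\|\bs K^\Sigma\|_F}
\lesssim\min\Big\{\gamma_\eta\sqrt{\log N},\
c_\kernel(C_0/\eta)^{2(q+1)}\Big\}.
\]
\end{corollary}

\begin{proof}
By symmetry of the pattern, it suffices to count the remaining entries
with $\diam(\nu')\le\diam(\nu)$. Fix $\sigma\in\Sigma^\nu$, where $\nu$
has level $j$. As \eqref{eq:cutoff} fails, all the corresponding
$\sigma'$ are supported in the ball of radius $(\eta+2)\diam(\nu)$ around
a fixed point of $\nu$. They are linearly independent, so their number is
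at most the number of points of $X$ in this ball. By the separation of
the points, this is $\mathcal O((\eta+2)^d2^{-j}N)$. There are
$\mathcal O(m_q2^j)$ choices of $\sigma$ on level $j$, and summing over
the $J+1$ levels gives the first claim.

By continuity, $|\kernel|$ has a positive lower bound on the product of
two balls in $\Omega$. For large $N$, the bound on the fill distance puts
$\gtrsim N$ points in each of them. Hence,
$\|\bs K^\Sigma\|_F^2=\sum_{\bs x,\bs y\in X}\kernel(\bs x,\bs y)^2
\gtrsim N^2$, and Theorem~\ref{thm:main} and \eqref{eq:alleta} give the
second claim.
\end{proof}

\section{Comparison with the original statement}\label{sec:comparison}
\subsection{The constant}
The error bound printed in \cite[Theorem 6.3]{HM} is
\begin{equation}\label{eq:printed}
c_\kernel c_{\operatorname{sum}}(\eta dr)^{-2(q+1)}m_qN\sqrt{\log N}
\end{equation}
with an unspecified constant $c_{\operatorname{sum}}$. For balanced
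binary trees, Theorem~\ref{thm:main} gives this bound with
$c_{\operatorname{sum}}=d^{3(q+1)}/(m_q\sqrt{\log2})$. For arbitrary
trees, \eqref{eq:alleta} gives it with a constant that depends only on
$d$, $q$ and $r$.

The power of $d$ in this constant is not a loss against \cite{HM}. The
computation there produces $d^{2(q+1)}$ in the numerator, so that
$\eta dr$ should read $\eta r/d$, as it does in \cite[Theorem 3.2]{AKMW}.
With this correction, the argument of \cite{HM} arrives at the bound
\begin{equation}\label{eq:original}
c_\kernel\Big(\frac{\eta r}{d}\Big)^{-2(q+1)}m_qN\sqrt\Theta,
\qquad\Theta:=\sum_{j,j'}\theta_{j,j'}^{2(q+1)},
\end{equation}
and then uses $\Theta\lesssim\log N$. Here, $\theta_{j,j'}$ is the
maximal ratio of the smaller to the larger diameter over all pairs of
clusters from the levels $j$ and $j'$. Since $\theta_{j,j}=1$ for $j<J$,
we always have $\Theta\ge J$. Consequently, for every tree and all
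parameters, the bound of Theorem~\ref{thm:main} is at most
\eqref{eq:original} divided by $d^{q+1}m_q$.

\begin{remark}
The correction is necessary, in the sense that \eqref{eq:printed} cannot
hold in general with $c_{\operatorname{sum}}$ independent of $q$. On
$\Omega=[0,1]^d$, the kernel $(x_1y_1)^n$ satisfies \eqref{eq:smooth}
with $c_\kernel=4^n$ and $r=1/\sqrt d$. Let $n+1$ be a power of two,
$h:=1/(4n+3)$ and $X:=h\{0,\dots,4n+3\}^d$. Bisect the coordinates
cyclically and take the basis from Remark~\ref{rem:construction}. The
clusters $\tau=h\{0,\dots,n\}^d$ and $\tau'=h\{3n+3,\dots,4n+3\}^d$ are
$2$-admissible, so the whole block $\Sigma(\tau)\times\Sigma(\tau')$ is
discarded for $\eta=2$.

The set $\Sigma(\tau)$ has at least $|\tau|-m_q$ elements, and $\tau$ is
unisolvent for $\mathcal P_q$. Hence, $\Sigma(\tau)$ spans all measures
on $\tau$ which annihilate $\mathcal P_q$. Among them is an $n$-th
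difference $w$ in the first coordinate, for which
$\|w\|_2^2=\binom{2n}n\le4^n$ and $(x_1^n,w)=n!\,h^n\ge20^{-n}$. The same
holds for $\tau'$, so the error is at least $1600^{-n}$. On the other
hand, \eqref{eq:printed} equals $c_{\operatorname{sum}}d^{-n}$ times a
factor of polynomial growth in $n$. For fixed $d>1600$, the constant
$c_{\operatorname{sum}}$ must therefore grow exponentially with $q$.
\end{remark}

\subsection{Diameters and distances}\label{sec:sets}
The proof in \cite{HM} uses that all points of a cluster lie within half
its diameter of the expansion point, and that the segments of the Taylor
expansion lie in $\Omega$ and keep the distance $\dist(\nu,\nu')$. This
is why we have worked with bounding boxes and a convex set $\Omega$. The
assumption $B_X\subseteq\Omega$ can be weakened to $X\subseteq\Omega$
without changing any bound. To this end, one replaces the midpoint of
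$B_\tau$ by its projection onto the convex hull of $\tau$, which is no
farther from any point of $\tau$.

The theorem also remains true if $\diam$ and $\dist$ in
\eqref{eq:cutoff} refer to the finite point sets. In this case, we expand
about arbitrary points $\bs x_0\in\tau$ and $\bs y_0\in\tau'$ in
Lemma~\ref{lem:block}. Then $\|\bs u\|_1,\|\bs v\|_1\le\sqrt d\,D$.
Moreover, $\bs\xi$ lies within $D/2$ of $\bs x_0$ or $\bs x$, and
likewise for $\bs\zeta$, so that $\|\bs\xi-\bs\zeta\|_2\ge(\eta-1)D$. For
$\eta>1$, the lemma thus holds with $\gamma_{(\eta-1)/2}$ in place of
$\gamma_\eta$. The proof of Theorem~\ref{thm:nolog} carries over and
bounds the error by $\gamma_{(\eta-2)/2}N$ for $\eta>2$. Using this for
$\eta\ge4$ and the trivial bound for $\eta<4$, we obtain
\eqref{eq:alleta} with $2C_0$ in place of $C_0$. In particular,
\eqref{eq:printed} again holds for all point sets, all trees and all
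$\eta>0$, with a constant that depends only on $d$, $q$ and $r$.

\section{Conclusion}\label{sec:conclusion}
The samplet compression theorem follows from one Taylor remainder per
admissible block, Bessel's inequality and the disjointness of maximal
clusters. No relation between the level of a cluster and its diameter is
required, and the error is of order $\eta^{-2(q+1)}N$ for every point set
and every cluster tree. The distribution of the points only enters the
number of remaining entries and the lower bound for the norm of the
kernel matrix. The argument relies on orthonormality and on the Frobenius
norm. It does not address the level dependent compression in Sobolev
norms studied in \cite{DHS}.

\end{document}
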